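\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newenvironment{prf}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Sharp oracle bounds for Slope under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lasso attains the minimax rate $(s/n)\log(p/s)$ when the design is a restricted isometry of order $k\geq Cs$, whereas the known deterministic guarantees for Slope need $k\gtrsim s\log(p/s)$. We determine what happens in between. Every such design has an exceptional set of $s\exp\{O(s\log(p/s)/k)\}$ variables outside which the Weighted Restricted Eigenvalue condition holds. Consequently Slope, run on all the variables, satisfies the optimal sharp oracle inequality for all but an exponentially small fraction of supports. The size of the exceptional set is optimal up to the constant in the exponent, and on exceptional supports Slope can be inconsistent for every scaling of its weights. Partial Fourier and Hadamard designs need no exceptional set. Behind these results is a deterministic form of Gordon's theorem: outside $\sqrt{kp}$ columns, every restricted isometry of order $k$ obeys, on all symmetric sets, the lower bound of a Gaussian matrix with $k\log(p/k)$ rows.
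\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider the model $y=X\beta^{*}+\xi$, where $X\in\R^{n\times p}$, $\xi\sim N(0,\sigma^2I_{n\times n})$ and $\beta^*$ has at most $s$ non-zero entries. For well-conditioned designs, the minimax rate of the squared prediction and $\ell_2$ errors is $(\sigma^2s/n)\log(p/s)$ \cite{raskutti2011}. The Slope estimator \cite{bogdan2015} is
\begin{align}
\hat\beta\in\mathop{\arg\min}_{\beta\in\R^p}\ \frac1n\norm{y-X\beta}_2^2+2\norm{\beta}_*,\qquad
\norm{\beta}_*=\frac{A\sigma}{\sqrt n}\,|\beta|_*,\qquad |\beta|_*=\sum_{j=1}^p\omega_j\beta_j^\sharp, \label{slope}
\end{align}
where $A>0$, $\omega_j=\sqrt{\log(2p/j)}$ and $\beta_1^\sharp\geq\dots\geq\beta_p^\sharp$ are the ordered absolute values of the entries of $\beta$. Its attraction is that it can reach the minimax rate without knowledge of $s$. This was proved for Gaussian designs in \cite{su2016}, for isotropic subgaussian designs in \cite{lecue2018}, and in \cite{bellec2018} for all designs that satisfy a Weighted Restricted Eigenvalue (WRE) condition. The same condition is used in \cite{bellec2017,derumigny2018}. Zhou \cite{zhou2021} extended it to $\ell_q$ losses and obtained oracle bounds for vectors that are not exactly sparse.

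In \cite{bellec2018,zhou2021} the Lasso needs less than Slope, namely a Strong Restricted Eigenvalue (SRE) condition. SRE follows from the restricted isometry property \cite{candes2005} of order $Cs$, or more generally from two-sided bounds on the sparse eigenvalues of that order. To our knowledge, the only deterministic route from these conditions to WRE replaces $s$ by $s\log(2ep/s)$; see \cite[Section 8]{bellec2018} and \cite[Proposition 3]{zhou2021}. It is remarked in \cite{zhou2021} that SRE and WRE are not equivalent. This leaves open whether the estimator itself needs the stronger condition, and what it achieves under the weaker one.

In this paper we answer both questions for designs with two-sided sparse eigenvalue bounds. Let $\theta_-$ and $\theta_+$ be the minimum and maximum of $\norm{Xv}_2/(\sqrt n\norm v_2)$ over non-zero $k$-sparse vectors $v$. Our main result is that for every $1\leq b\leq\log(2p/k)$ there is a set $B$ of at most $ke^b$ variables such that
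\begin{align}
\theta_-\norm{u_{B^c}}_2\leq\frac{\norm{Xu}_2}{\sqrt n}+\frac{C\theta_+}{\sqrt{kb}}\,|u|_*\qquad\text{for all }u\in\R^p. \label{intro}
\end{align}
The usual argument gives this inequality with $b=1$ and $B=\emptyset$. The choice $b=\frac12\log(2p/k)$ recovers the missing logarithm and excludes at most $\sqrt{kp}$ variables. We deduce that a restricted isometry of order $Cs$ gives Slope the optimal oracle inequality for all but a fraction $e^{-s}$ of the supports. We also show that the trade-off between $b$ and $|B|$ cannot be improved. In particular, below the order $cs\log(p/s)$ there are restricted isometries on which the Lasso is rate optimal and Slope is inconsistent.

The norm $|u|_*$ is equivalent to the Gaussian width of the orbit of $u$ under signed permutations. So (\ref{intro}) is a version of Gordon's inequality \cite{gordon1988} for symmetric sets. The closest results we know in this direction, \cite{krahmer2011,oymak2018}, pass from restricted isometry to general sets by giving the columns random signs. There the role of the number of Gaussian rows is played by $k$. In (\ref{intro}) the matrix is not randomized, and that role is played by $k\log(p/k)$.

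The main inequality is proved in Section 2 and applied to Slope in Section 3. Section 4 contains the matching lower bound. Section 5 derives the WRE conditions of \cite{bellec2018,zhou2021}, and Section 6 concludes.

\section{Sparse eigenvalues and the sorted $\ell_1$ norm}

Throughout, $k$ is an integer with $1\leq k\leq p/4$, and we assume $\theta_->0$. We write
\[
Z=\frac{X}{\sqrt n},\qquad L=\log\frac{2p}{k}>2,\qquad \rho=\frac{\theta_+}{\sqrt k},\qquad \kappa=\frac{\theta_+}{\theta_-}.
\]
The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere, and $\one_S$ is the indicator vector of $S$. The letters $c,C,C'$ denote positive absolute constants. We start with a standard estimate, which goes back to \cite{candes2006}.

\begin{lemma}\label{shell}
For all $v\in\R^p$,
\[
\norm{Zv}_2\leq\theta_+\norm v_2+\rho\norm v_1,\qquad \theta_-\norm v_2\leq\norm{Zv}_2+2\rho\norm v_1 .
\]
\end{lemma}

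\begin{prf}
Order the coordinates by decreasing $|v_j|$ and cut them into consecutive blocks $T_0,T_1,\dots$ of size $k$, the last one possibly smaller. Then $\norm{v_{T_i}}_2\leq\norm{v_{T_{i-1}}}_1/\sqrt k$, so that $\sum_{i\geq1}\norm{v_{T_i}}_2\leq\norm v_1/\sqrt k$. Hence $\norm{v-v_{T_0}}_2\leq\norm v_1/\sqrt k$ and $\norm{Z(v-v_{T_0})}_2\leq\rho\norm v_1$. Both claims follow by applying the definition of $\theta_\pm$ to $v_{T_0}$.
\end{prf}

Lemma \ref{shell} loses a logarithm on vectors with very large support, because the weights $\omega_j$ are small for large $j$. Such vectors can indeed have large images under $Z$. We will show that these images cluster around a few points.

The first step is a sampling lemma. It combines Maurey's empirical method \cite{pisier1981} with conditioning on several conditionally independent copies, as in dependent random choice \cite{fox2011}. Let $\Omega=\{1,\dots,p\}\times\{-1,1\}$ and $V(j,\varepsilon)=\varepsilon Ze_j$.

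\begin{lemma}\label{sampling}
Let $\log2\leq a\leq L$. Let $\Theta$ be a random variable with finitely many values, and let $J$ be a random element of $\Omega$ with $\PP(J=x\mid\Theta)\leq e^a/(2p)$ for all $x\in\Omega$. Then every $\R^n$-valued function $h=h(\Theta)$ satisfies
\[
\E\langle h,V(J)\rangle\leq\sqrt8\,\rho\left(\E\norm{\E[h\mid J]}_2^2+\frac{4a}{L}\,\E\norm h_2^2\right)^{1/2}.
\]
\end{lemma}

\begin{prf}
Toss an independent fair coin. On heads put $(\Theta_1,J')=(\Theta,J)$. On tails let $\Theta_1$ be a new symbol, at which $h=0$, and let $J'$ be uniform on $\Omega$. Denote the law of $\Theta_1$ by $\pi$. We have $\PP(J'=x)\geq1/(4p)$ and $\PP(J'=x\mid\Theta_1)\leq e^a/(2p)$. Bayes' formula therefore gives
\[
\PP(\Theta_1=\vartheta\mid J'=x)\leq2e^a\pi(\vartheta).
\]

Let $r=\lceil L/(4a)\rceil$. Then $2^{r-1}e^{ar}\leq e^L$. Indeed, this is clear for $r=1$, and for $r\geq2$ it follows from $2ar\leq L$ and $a\geq\log 2$. Complete $\Theta_1$ to a vector $\vec\Theta=(\Theta_1,\dots,\Theta_r)$ whose entries are independent and identically distributed given $J'$. Then
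\begin{align}
\PP(\vec\Theta=\vec\vartheta,\,J'=x)\leq\frac{2^{r-1}e^{ar}}{2p}\prod_{i=1}^r\pi(\vartheta_i)\leq\frac1k\prod_{i=1}^r\pi(\vartheta_i). \label{joint}
\end{align}
Put $M=\E[V(J')\mid\vec\Theta]$. We have $M=Zw$ with $w_j=\PP(J'=(j,1)\mid\vec\Theta)-\PP(J'=(j,-1)\mid\vec\Theta)$. Clearly $\norm w_1\leq1$, and by (\ref{joint}),
\[
\E\norm w_2^2\leq\sum_{\vec\vartheta,x}\PP(\vec\Theta=\vec\vartheta,\,J'=x)\,\PP(J'=x\mid\vec\Theta=\vec\vartheta)\leq\frac1k .
\]
Lemma \ref{shell} now yields $(\E\norm M_2^2)^{1/2}\leq2\rho$.

Let $\bar h=r^{-1}\sum_{i\leq r}h(\Theta_i)$. All the pairs $(\Theta_i,J')$ have the same law, so
\[
\tfrac12\E\langle h,V(J)\rangle=\E\langle\bar h,V(J')\rangle=\E\langle\bar h,M\rangle\leq2\rho\,(\E\norm{\bar h}_2^2)^{1/2}.
\]
By conditional independence, and then by Jensen's inequality with additional conditioning on the coin,
\[
\E\norm{\bar h}_2^2\leq\E\norm{\E[h(\Theta_1)\mid J']}_2^2+\frac1r\E\norm{h(\Theta_1)}_2^2\leq\frac12\E\norm{\E[h\mid J]}_2^2+\frac1{2r}\E\norm h_2^2 .
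\]
Since $1/r\leq4a/L$, the lemma follows.
\end{prf}

The vectors with large support are represented by the symmetric convex set
\[
\mathcal W=\mathrm{conv}\left\{\frac{\vartheta}{m\omega_m}:\ \vartheta\in\{-1,0,1\}^p,\ m=\norm\vartheta_0\geq k\right\}.
\]
The Gaussian width of $Z\mathcal W$ may be of order one. The key lemma says that any $e^L$ of its points have Gaussian width only $O(\rho)$.

\begin{lemma}\label{width}
Let $g\sim N(0,I_{n\times n})$. For all $w_1,\dots,w_N\in\mathcal W$,
\begin{align}
\E\max_{i\leq N}\langle g,Zw_i\rangle\leq12\rho\left(1+\frac{\log(2N)}{L}\right)^{1/2}. \label{gw}
\end{align}
Consequently, for every $1\leq b\leq L$, the set $Z\mathcal W$ is covered by at most $e^b$ Euclidean balls of radius $C'\rho/\sqrt b$.
\end{lemma}

\begin{prf}
If a random vector $g'$ has a density bounded by $Q$ with respect to the law of $g$, then every unit vector $z$ satisfies
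\begin{align}
\E|\langle g',z\rangle|\leq\sqrt{2\log(2Q)}. \label{dens}
\end{align}
This follows by optimizing over $t>0$ in $\exp(t\,\E|\langle g',z\rangle|)\leq2Qe^{t^2/2}$.

Let $I$ be the first index at which the maximum in (\ref{gw}) is attained. By (\ref{dens}),
\begin{align}
\E\norm{\E[g\mid I]}_2^2\leq2\sum_i\PP(I=i)\log\frac{2}{\PP(I=i)}\leq2\log(2N). \label{index}
\end{align}
Write each $w_i$ as a convex combination of the vectors $\vartheta/(m\omega_m)$. Given $g$, draw a sign vector $\Theta$ according to the coefficients of $w_I$, and put $m=\norm\Theta_0$. Given $(g,\Theta)$, draw $J$ uniformly from $\{(j,\Theta_j):\Theta_j\neq0\}$. The pair $(\Theta,J)$ is independent of $g$ given $I$. With $h=\E[g\mid I]/\omega_m$, which is a function of $(I,\Theta)$, we obtain
\[
\E\max_i\langle g,Zw_i\rangle=\E\langle g/\omega_m,V(J)\rangle=\E\langle h,V(J)\rangle .
\]

We split this expectation according to the value of $\omega_m^2\in[\log2,L]$. For integers $l\geq0$ let $a_l=2^{-l}L$, $\mathcal E_l=\{a_l/2<\omega_m^2\leq a_l\}$ and $q_l=\PP(\mathcal E_l)$. We keep only the indices with $q_l>0$ and write $\E_l$ for expectation given $\mathcal E_l$. For these indices $a_l\geq\log2$, whence $\sum_l1/a_l\leq2/\log2<3$. On $\mathcal E_l$,
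\begin{align}
\PP(J=x\mid g,I,\Theta)\leq\frac1m\leq\frac{e^{a_l}}{2p}. \label{level}
\end{align}
Thus, given $\mathcal E_l\cap\{J=x\}$, the density of $g$ with respect to its original law is at most
\[
Q_l(x)=\frac{e^{a_l}}{2p\,\PP(\mathcal E_l,\,J=x)},\qquad\text{and}\qquad \E_lQ_l(J)\leq\frac{e^{a_l}}{q_l}.
\]
We have $\E_l[h\mid J]=\E_l[g/\omega_m\mid J]$, and $\omega_m^{-2}\leq2/a_l$ on $\mathcal E_l$. By (\ref{dens}) and the concavity of the logarithm,
\[
\E_l\norm{\E_l[h\mid J]}_2^2\leq\frac4{a_l}\,\E_l\log(2Q_l(J))\leq4+\frac{4\log(2/q_l)}{a_l}.
\]
Also $\E_l\norm h_2^2\leq(2/a_l)\,\E_l\norm{\E[g\mid I]}_2^2$.

By (\ref{level}), Lemma \ref{sampling} applies conditionally on $\mathcal E_l$, with $(I,\Theta)$ in place of $\Theta$ and $a=a_l$. We average over $l$ and use the concavity of the square root, the bound $q_l\log(2/q_l)\leq1$ and (\ref{index}):
\begin{align*}
\E\langle h,V(J)\rangle&\leq\sqrt8\,\rho\left(4+4\sum_l\frac{q_l\log(2/q_l)}{a_l}+\frac8L\,\E\norm{\E[g\mid I]}_2^2\right)^{1/2}\\
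&\leq\sqrt8\,\rho\left(16+\frac{16\log(2N)}{L}\right)^{1/2}.
\end{align*}
This proves (\ref{gw}).

Now let $N=\lfloor e^b\rfloor+1$, so that $\log N\geq b$ and $\log(2N)\leq2L$. If $N$ points of $Z\mathcal W$ have mutual distances at least $\tau$, then Sudakov's minoration \cite[Theorem 3.18]{ledoux1991} bounds the left side of (\ref{gw}) from below by $c\tau\sqrt{\log N}$. Hence $\tau<C'\rho/\sqrt b$ for a suitable $C'$. A maximal $(C'\rho/\sqrt b)$-separated subset of $Z\mathcal W$ therefore has at most $e^b$ points, and it provides the covering.
\end{prf}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C_0\geq7$ with the following property. For every design $X$ and every $1\leq b\leq L$, there is a set $B\subset\{1,\dots,p\}$ with $|B|\leq(kb/L)\,e^b$ such that
\begin{align}
\theta_-\norm{u_{B^c}}_2\leq\norm{Zu}_2+\frac{C_0\theta_+}{\sqrt{kb}}\,|u|_*\qquad\text{for all }u\in\R^p. \label{mainineq}
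\end{align}
\end{theorem}

\begin{prf}
Let $\mathcal N$ be the set of centers of the covering in Lemma \ref{width}, and let $\mathcal V=\{v:\norm v_1\leq1/\sqrt L\}$. For each $z\in\mathcal N$ choose a minimizer $v^z$ of $\norm{Zv+z}_2$ over $\mathcal V$. Define
\[
B=\bigcup_{z\in\mathcal N}\left\{j:\ |v^z_j|>\frac{\sqrt L}{kb}\right\}.
\]
Each set in the union has at most $kb/L$ elements, which gives the bound on $|B|$. Moreover,
\begin{align}
\norm{v^z_{B^c}}_2^2\leq\norm{v^z_{B^c}}_\infty\norm{v^z}_1\leq\frac1{kb}\qquad\text{for all }z\in\mathcal N. \label{center}
\end{align}

By homogeneity we may assume $|u|_*=1$. Write $u=v+w$ with $w_j=\mathrm{sign}(u_j)\min(|u_j|,u_k^\sharp)$. Then $\norm v_1\leq\sum_{j\leq k}u_j^\sharp\leq1/\omega_k$, so $v\in\mathcal V$. Let $\vartheta^m$ be the vector of signs of the $m$ largest entries of $u$, where zero entries receive the sign $+1$, and put $u^\sharp_{p+1}=0$. Then
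\[
w=\sum_{m=k}^p(u_m^\sharp-u_{m+1}^\sharp)\,\vartheta^m,\qquad
\sum_{m=k}^p(u_m^\sharp-u_{m+1}^\sharp)\,m\omega_m\leq\sum_{m=1}^p(u_m^\sharp-u_{m+1}^\sharp)\sum_{j\leq m}\omega_j=1 .
\]
Since $0\in\mathcal W$, it follows that $w\in\mathcal W$. The function $x\log(2p/x)$ is concave and bounded by $2p/e$, so $m\omega_m^2\geq\min(kL,p\log2)\geq kL/2$ for $k\leq m\leq p$. Every element of $\mathcal W$ therefore has Euclidean norm at most $\sqrt{2/(kL)}$.

Choose $z\in\mathcal N$ with $\norm{Zw-z}_2\leq C'\rho/\sqrt b$. The point $Zv^z$ is the projection of $-z$ onto the convex set $Z\mathcal V$, which contains $Zv$. Projections onto convex sets do not increase distances, so
\[
\norm{Z(v-v^z)}_2\leq\norm{Zv+z}_2\leq\norm{Zu}_2+\frac{C'\rho}{\sqrt b}.
\]
As $\norm{v-v^z}_1\leq2/\sqrt L$, Lemma \ref{shell} gives
\[
\theta_-\norm{v-v^z}_2\leq\norm{Zu}_2+\frac{C'\rho}{\sqrt b}+\frac{4\rho}{\sqrt L}.
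\]
Finally, $\norm{u_{B^c}}_2\leq\norm{v-v^z}_2+\norm{v^z_{B^c}}_2+\norm w_2$. Using (\ref{center}), $\theta_-\leq\theta_+$ and $b\leq L$, we obtain (\ref{mainineq}) with $C_0=C'+7$.
\end{prf}

For a bounded set $\mathcal K\subset\R^p$, let $\mathrm w(\mathcal K)=\E\sup_{u\in\mathcal K}\langle g,u\rangle$, where now $g\sim N(0,I_{p\times p})$. The next corollary is the form of Gordon's inequality mentioned in the introduction.

\begin{cor}
There is a set $B$ with $|B|\leq\sqrt{kp}$ such that, for every bounded set $\mathcal K$ invariant under permutations and sign changes of the coordinates,
\[
\norm{Zu}_2\geq\theta_-\norm{u_{B^c}}_2-C\theta_+\frac{\mathrm w(\mathcal K)}{\sqrt{k\log(2p/k)}}\qquad\text{for all }u\in\mathcal K .
\]
\end{cor}

\begin{prf}
Take $b=L/2$ in Theorem \ref{main}. By considering $m$ disjoint blocks of $\lfloor p/m\rfloor$ coordinates, we get
\[
\E\sum_{j\leq m}g_j^\sharp\geq cm\sqrt{\log(2ep/m)}\geq c\sum_{j\leq m}\omega_j\qquad\text{for all }m\leq p.
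\]
Summation by parts gives $\mathrm w(\mathcal K)\geq\E\sum_jg_j^\sharp u_j^\sharp\geq c|u|_*$ for every $u\in\mathcal K$.
\end{prf}

\section{Slope estimator}

In this section $y=f+\xi$ with an arbitrary $f\in\R^n$, and $\max_j\norm{Ze_j}_2\leq1$, so that $\theta_-\leq1$. Put $D(s)=s\log(2ep/s)$ and $D(0)=0$. The function $D$ is increasing on $[0,p]$ and $\sum_{j\leq s}\omega_j^2\leq D(s)$. In particular $|u_S|_*\leq\sqrt{D(|S|)}\norm{u_S}_2$ for every $S$.

The inequalities in \cite[Lemma A.1]{bellec2018} and \cite[Lemma 1]{zhou2021} involve the $s$ largest entries of the error, which may lie in $B$. We need a version that keeps track of the support.

\begin{lemma}\label{sorted}
For all $\beta,u\in\R^p$ and $S\subset\{1,\dots,p\}$,
\[
|\beta|_*-|\beta+u|_*\leq2|u_S|_*+\sqrt{2|S|}\,\norm u_2-|u|_*+2|\beta_{S^c}|_* .
\]
\end{lemma}

\begin{prf}
By the triangle inequality it suffices to treat the case $\beta=\beta_S$. Let $t=|S|$. Assign the weights $\omega_1,\dots,\omega_t$ to $S$ in the order of decreasing $|\beta_j|$, and the remaining weights to $S^c$ in the order of decreasing $|u_j|$. Since $|\cdot|_*$ is the maximum over all assignments,
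\begin{align*}
|\beta+u|_*&\geq|\beta|_*-|u_S|_*+\sum_{j\leq p-t}\omega_{t+j}(u_{S^c})_j^\sharp\\
&\geq|\beta|_*-|u_S|_*+|u_{S^c}|_*-\Big(\sum_{j\leq p-t}(\omega_j-\omega_{t+j})^2\Big)^{1/2}\norm u_2 .
\end{align*}
We have $\omega_j-\omega_{t+j}\leq\log(1+t/j)/(2\sqrt{\log2})$, so the sum of squares is at most
\[
\frac{t}{4\log2}\int_0^\infty\log^2(1+1/x)\,dx=\frac{\pi^2t}{12\log2}\leq2t .
\]
It remains to use $|u_{S^c}|_*\geq|u|_*-|u_S|_*$.
\end{prf}

We also use two results of \cite{bellec2018}, which we state for the penalty (\ref{slope}).

\begin{lemma}[Lemma A.2 and Theorem 4.1 in \cite{bellec2018}]\label{blt}
(i) For all $\beta\in\R^p$, with $u=\hat\beta-\beta$,
\[
\frac1n\norm{X\hat\beta-f}_2^2-\frac1n\norm{X\beta-f}_2^2\leq\frac2n\xi^TXu+2\norm\beta_*-2\norm{\hat\beta}_*-\norm{Zu}_2^2 .
\]
(ii) Let $\delta_0\in(0,1)$. With probability at least $1-\delta_0/2$, for all $u\in\R^p$,
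\[
\frac1n\xi^TXu\leq\frac{(4+\sqrt2)\sigma}{\sqrt n}\max\left(|u|_*,\ \sqrt{\log(1/\delta_0)}\,\norm{Zu}_2\right).
\]
\end{lemma}

Set $C_1=(16C_0)^2$ and $k_0=k/(C_1\kappa^2)$.

\begin{definition}
Suppose that $s\in\{1,\dots,p\}$ satisfies $D(s)\leq k_0L$. Let $b=\max(1,D(s)/k_0)$, and let $B$ be the corresponding set in Theorem \ref{main}. A set $S$ is admissible if $|S|\leq s$ and $D(|S\cap B|)\leq k_0$.
\end{definition}

Every set of at most $s$ variables that avoids $B$ is admissible. The set $B$ is used only in the analysis. The estimator is computed from all $p$ columns and does not depend on $s$, $k$ or $B$.

\begin{theorem}\label{oracle}
Let $D(s)\leq k_0L$ and $A\geq2(4+\sqrt2)$. With probability at least $1-\frac12\left(\frac{s}{2ep}\right)^s$, the Slope estimator satisfies
\begin{align}
\frac12\norm{\hat\beta-\beta}_*+\frac1n\norm{X\hat\beta-f}_2^2\leq\frac1n\norm{X\beta-f}_2^2+\frac{43A^2\sigma^2}{\theta_-^2}\,\frac{s\log(2ep/s)}{n}+4\norm{\beta_{S^c}}_* \label{oracleineq}
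\end{align}
for all $f\in\R^n$, all $\beta\in\R^p$ and all admissible $S$. If $f=X\beta^*$ and the support of $\beta^*$ is admissible, then on the same event
\begin{align}
\norm{(\hat\beta-\beta^*)_{B^c}}_2\leq\frac{13A\sigma}{\theta_-^2}\sqrt{\frac{D(s)}{n}},\qquad
\norm{\hat\beta-\beta^*}_2\leq\frac{10A\sigma}{\theta_-^2}\sqrt{\frac{b\,D(s)}{n}}. \label{l2}
\end{align}
\end{theorem}

\begin{prf}
Write $D=D(s)$, $\eta=A\sigma/\sqrt n$ and $u=\hat\beta-\beta$. From $D\leq k_0L<D(k)$ we get $s<k$. Hence $D\geq sL$, and so $s\leq k_0$. Theorem \ref{main}, Lemma \ref{shell} and the bound $\norm u_1\leq|u|_*/\sqrt{\log2}$ give
\begin{align}
\norm{u_{B^c}}_2\leq\frac{\norm{Zu}_2}{\theta_-}+\frac{|u|_*}{16\sqrt D},\qquad
\norm u_2\leq\frac{\norm{Zu}_2}{\theta_-}+\frac{|u|_*}{32\sqrt{k_0}}. \label{two}
\end{align}
Let $S$ be admissible. Both $s$ and $D(|S\cap B|)$ are at most $\min(k_0,D)$. Splitting $S$ into $S\setminus B$ and $S\cap B$, and applying (\ref{two}), we find
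\[
2|u_S|_*+\sqrt{2s}\,\norm u_2\leq2\sqrt D\,\norm{u_{B^c}}_2+4\sqrt{\min(k_0,D)}\,\norm u_2\leq\frac{6\sqrt D}{\theta_-}\norm{Zu}_2+\frac14|u|_* .
\]
By Lemma \ref{sorted},
\[
2\norm\beta_*-2\norm{\hat\beta}_*\leq\frac{12\eta\sqrt D}{\theta_-}\norm{Zu}_2-\frac32\norm u_*+4\norm{\beta_{S^c}}_* .
\]
On the event of Lemma \ref{blt}(ii) with $\delta_0=e^{-D}$, we have $\frac2n\xi^TXu\leq\norm u_*+\eta\sqrt D\norm{Zu}_2$. Since $\theta_-\leq1$, Lemma \ref{blt}(i) yields
\[
\frac12\norm u_*+\frac1n\norm{X\hat\beta-f}_2^2-\frac1n\norm{X\beta-f}_2^2\leq\frac{13\eta\sqrt D}{\theta_-}\norm{Zu}_2-\norm{Zu}_2^2+4\norm{\beta_{S^c}}_* .
\]
Maximizing the right side over $\norm{Zu}_2$ proves (\ref{oracleineq}).

For $\beta=\beta^*$, inequality (\ref{oracleineq}) gives $\norm{Zu}_2\leq7\eta\sqrt D/\theta_-$ and $|u|_*\leq86\eta D/\theta_-^2$. Substituting these bounds in (\ref{two}) proves (\ref{l2}).
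\end{prf}

Almost all supports are admissible as soon as $k$ is a constant multiple of $s$.

\begin{cor}\label{most}
Suppose that $k\geq4C_1\kappa^2s$ and that $p/s$ exceeds a constant depending only on $\kappa$. Then $D(s)\leq k_0L$, and among the sets of size $s$ the fraction that are not admissible is at most $e^{-k_0/4}\leq e^{-s}$. More precisely, either $k_0\geq D(s)$ and all of them are admissible, or
\begin{align}
|B|\leq2C_1\kappa^2s\,\exp\left(C_1\kappa^2\,\frac{s\log(2ep/s)}{k}\right). \label{size}
\end{align}
\end{cor}

\begin{prf}
The case $k_0\geq D(s)$ is immediate. Otherwise put $\ell=\log(2ep/s)$. Then $k<C_1\kappa^2s\ell$ and $b=s\ell/k_0\leq\ell/4$. For large $\ell$,
\[
L\geq\ell-\log(eC_1\kappa^2\ell)\geq\ell/2 .
\]
Thus $b\leq L$, which is the condition $D(s)\leq k_0L$, and (\ref{size}) follows from $|B|\leq(kb/L)e^b$. In particular $|B|/p\leq4eC_1\kappa^2e^{-3\ell/4}$.

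Let $r$ be the least integer with $D(r)>k_0$, so that $1\leq r\leq s$, and let $x=\log(2ep/r)$. From $rx>k_0\geq s$ we get $s/r\leq x$. Hence $x=\ell+\log(s/r)\leq\ell+x/2$, that is, $x\leq2\ell$. For large $\ell$, the fraction of sets of size $s$ with $|S\cap B|\geq r$ is at most
\[
\binom sr\left(\frac{|B|}{p}\right)^r\leq\left(\frac{2e\ell|B|}{p}\right)^r\leq e^{-r\ell/2}\leq e^{-rx/4}\leq e^{-k_0/4}.
\]
These are exactly the sets that are not admissible.
\end{prf}

\section{Matching Lower Bounds}

We now show that (\ref{size}) is optimal up to constants, even for nearly isometric designs with the optimal number of rows. The failure concerns the estimator itself and holds for every response $y$. It is therefore not repaired by a smaller noise level or by a data-driven choice of $A$.

\begin{theorem}\label{lower}
Let $\delta\in(0,1)$ and $s\leq k$, and suppose that
\[
b_0:=\frac{\delta^2}{512}\,\frac{s\log(p/s)}{k}\geq4,\qquad n\geq C\delta^{-2}k\log(ep/k).
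\]
Then there is a design $X\in\R^{n\times p}$ with $1-\delta\leq\theta_-\leq\theta_+\leq1$ and the following property. For every set $B$ with $|B|\leq se^{b_0}/200$, there is a non-empty set $S$, disjoint from $B$ and with $|S|\leq s$, such that for all $t>0$, all $y\in\R^n$ and all $A>0$, every solution of (\ref{slope}) satisfies
\[
\norm{\hat\beta-\beta^*}_2\geq\frac18\norm{\beta^*}_2,\qquad\text{where }\beta^*=t\one_S .
\]
\end{theorem}

\begin{prf}
Put
\[
\ell=\log(p/s),\qquad R^2=\frac{32k}{\delta^2},\qquad N=\left\lfloor\frac{e^{b_0}}{8e}\right\rfloor,\qquad m=\left\lfloor\frac{p}{2N}\right\rfloor .
\]
Then $b_0=s\ell/(16R^2)$ and $4\leq b_0\leq\ell/512$. It follows that $N\geq e^{b_0}/50$ and
\[
m\geq\frac{p}{4N}\geq se^{\ell-b_0}\geq s\ell\geq\max(s,R^2).
\]
Since $N(s+m)\leq p$, we can choose disjoint sets $S_1,\dots,S_N$ of size $s$ and $T_1,\dots,T_N$ of size $m$. Define
\[
d_i=\frac{\one_{S_i}}{\sqrt s}-\frac Rm\one_{T_i},\qquad X_0=I_{p\times p}+\frac1R\sum_{i=1}^Nd_i\one_{T_i}^T .
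\]
Then $X_0d_i=0$ for every $i$. The vectors $d_i$ are orthogonal and $\norm{d_i}_2^2=1+R^2/m\leq2$. For $k$-sparse $v$ we thus have
\[
\norm{X_0v-v}_2^2\leq\frac2{R^2}\sum_i(\one_{T_i}^Tv)^2\leq\frac{2k}{R^2}\norm v_2^2=\frac{\delta^2}{16}\norm v_2^2 .
\]

Let $\Phi\in\R^{n\times p}$ have independent standard normal entries. On a fixed subspace of dimension $k$, its singular values lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{davidson2001}. By a union bound over $\binom pk$ subspaces, we can fix $\Phi$ such that $\norm{\Phi X_0v}_2/(\sqrt n\norm{X_0v}_2)\in[1-\delta/4,1+\delta/4]$ for all non-zero $k$-sparse $v$. The design $X=(1+\delta/4)^{-2}\Phi X_0$ then satisfies $1-\delta\leq\theta_-\leq\theta_+\leq1$, and $Xd_i=0$ for every $i$.

Since $|B|\leq Ns/4$, there is an $i$ with $|S_i\cap B|\leq s/4$. Take $S=S_i\setminus B$, and suppose that a solution satisfies $\norm{\hat\beta-t\one_S}_2<\norm{t\one_S}_2/8$. Then fewer than $s/16$ entries of $\hat\beta-t\one_S$ have absolute value at least $t/2$. Hence the set $G=\{j\in S:\hat\beta_j>t/2\}$ has at least $11s/16$ elements, and at most $2s$ entries of $\hat\beta$ exceed $t/2$ in absolute value.

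For small $\varepsilon>0$, the entries of $\hat\beta-\varepsilon\one_G$ on $G$ still exceed $t/2$, so they are among its $2s$ largest entries. We use the ordering of this vector to bound $|\hat\beta|_*$ from below. As $\omega_{2s}=\sqrt\ell$, this gives
\[
|\hat\beta-\varepsilon\one_G|_*\leq|\hat\beta|_*-\frac{11}{16}\,\varepsilon s\sqrt\ell .
\]
Next, $|\one_T|_*\leq|T|\sqrt{\log(2ep/|T|)}$ for non-empty $T$, and the right side increases with $|T|$. Therefore
\[
|\one_{S_i\setminus G}|_*\leq\frac{5s}{16}\sqrt{\ell+3}\leq\frac{6}{16}\,s\sqrt\ell,\qquad
\frac{\sqrt sR}{m}|\one_{T_i}|_*\leq\sqrt sR\sqrt{\log(8eN)}\leq\frac{4}{16}\,s\sqrt\ell .
\]
Adding the three bounds, we obtain
\[
|\hat\beta-\varepsilon\sqrt s\,d_i|_*\leq|\hat\beta|_*-\frac{\varepsilon s\sqrt\ell}{16}.
\]
The vectors $\hat\beta$ and $\hat\beta-\varepsilon\sqrt s\,d_i$ have the same fitted values, which contradicts the optimality of $\hat\beta$.
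\end{prf}

Letting $t\to\infty$ shows that (\ref{oracleineq}) fails on this support, whatever constant replaces $43$. So for fixed $\delta$ and $Cs\leq k\leq c\delta^2s\log(p/s)$, the smallest number of variables that must be excluded for the worst design is
\[
s\exp\left\{\Theta\left(\frac{s\log(p/s)}{k}\right)\right\},
\]
where $C$ and the implied constants may depend on $\delta$. In particular, the order $s\log(p/s)$ in \cite[Section 8]{bellec2018} and in the case $q=2$ of \cite[Proposition 3]{zhou2021} cannot be lowered if all supports are to be covered.

The Lasso is not affected by these designs. Take $\delta\leq1/2$ and $k\geq4096s$. Lemma \ref{shell} gives $\norm{Zv}_2\geq\norm v_2/4$ whenever $\norm v_1\leq8\sqrt s\norm v_2$. This is the $SRE(s,7)$ condition, under which a suitably tuned Lasso attains the minimax rate for every $s$-sparse vector \cite[Section 4]{bellec2018}.

\section{Restricted Eigenvalue Conditions}

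In this section we translate Theorem \ref{main} into the WRE conditions. We again assume $\max_j\norm{Ze_j}_2\leq1$. The following definition is due to \cite{bellec2018} for $q=2$ and to \cite{zhou2021} in general.

\begin{definition}
Let $2\leq q\leq\infty$ and $c_0>0$. Let $\mathcal C_{WRE(q,s,c_0)}$ be the cone of vectors $u$ with
\[
|u|_*\leq(1+c_0)\Big(\sum_{j\leq s}\omega_j^{q/(q-1)}\Big)^{1-1/q}\norm u_q .
\]
The $WRE(q,s,c_0)$ condition holds if the minimum $\nu_q(s,c_0)$ of $\norm{Zu}_2/\norm u_q$ over the non-zero vectors of this cone is positive.
\end{definition}

Put $D_q=s^{2-2/q}\log(2ep/s)$. By H\"older's inequality and $\norm u_q\leq\norm u_2$,
\begin{align}
|u|_*\leq(1+c_0)\sqrt{D_q}\,\norm u_2\qquad\text{for all }u\in\mathcal C_{WRE(q,s,c_0)}. \label{cone}
\end{align}
Outside the exceptional set, the WRE constant is almost as large as the smallest sparse eigenvalue.

\begin{proposition}
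Let $\varepsilon\in(0,1)$ and suppose that $b=\max\{1,\ \varepsilon^{-2}C_0^2\kappa^2(1+c_0)^2D_q/k\}\leq L$. Then there is a set $B$ with $|B|\leq(kb/L)e^b$ such that $\norm{Zu}_2\geq(1-\varepsilon)\theta_-\norm u_q$ for every $u\in\mathcal C_{WRE(q,s,c_0)}$ that vanishes on $B$.
\end{proposition}

\begin{prf}
By (\ref{cone}), the last term in (\ref{mainineq}) is at most $\varepsilon\theta_-\norm u_2$. Also $u_{B^c}=u$ and $\norm u_2\geq\norm u_q$.
\end{prf}

When no column is distinguished from the others, the exceptional set can be averaged away. Call $X$ transitive if there is a group of signed permutation matrices $\Gamma$ that acts transitively on the coordinates and satisfies $\Gamma^TX^TX\Gamma=X^TX$. Any selection of rows of the Walsh--Hadamard matrix is transitive, since its Gram matrix is invariant under translations of $\{0,1\}^{\log_2p}$. So is any design with a circulant Gram matrix, such as the real and imaginary parts of any selection of rows of the discrete Fourier matrix.

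\begin{proposition}
Let $X$ be transitive and suppose that
\[
k\log(2p/k)\geq32\,C_0^2\kappa^2(1+c_0)^2\,s^{2-2/q}\log(2ep/s).
\]
Then the $WRE(q,s,c_0)$ condition holds and $\nu_q(s,c_0)\geq\theta_-/2$.
\end{proposition}

\begin{prf}
Take $b=L/2$ in Theorem \ref{main}, so that $|B|\leq\sqrt{kp/2}\leq p/\sqrt8$. The right side of (\ref{mainineq}) is unchanged when $u$ is replaced by $\Gamma u$. By transitivity, the average of $\norm{(\Gamma u)_{B^c}}_2^2$ over the group is $(1-|B|/p)\norm u_2^2\geq\frac9{16}\norm u_2^2$. Hence
\[
\frac34\theta_-\norm u_2\leq\norm{Zu}_2+\frac{\sqrt2\,C_0\theta_+}{\sqrt{kL}}\,|u|_*\qquad\text{for all }u\in\R^p .
\]
On $\mathcal C_{WRE(q,s,c_0)}$, the last term is at most $\theta_-\norm u_2/4$ by (\ref{cone}).
\end{prf}

For $q=2$ and large $p/s$, this hypothesis holds with $k$ a constant multiple of $s$. By \cite[Theorem 6.1]{bellec2018}, Slope then attains the minimax prediction and $\ell_2$ rates for every $s$-sparse vector, and \cite[Theorem 2]{zhou2021} covers approximately sparse vectors. On transitive designs, Slope and the Lasso are thus both rate optimal under a restricted isometry of order $Cs$.

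\section{Conclusion}

Slope needs a restricted isometry of order $s\log(p/s)$ to be optimal for all supports on all designs. The order $Cs$ suffices for the optimal oracle inequality on almost all supports, and on all supports when the design is transitive. Between these orders the obstruction is confined to $s\exp\{\Theta(s\log(p/s)/k)\}$ variables.

Two questions remain. Our proof uses the upper sparse eigenvalue, so it does not cover designs that satisfy SRE alone. Also, for a general design, (\ref{l2}) gives the optimal $\ell_2$ rate outside $B$ but allows an extra factor $\sqrt b$ on $B$. We do not know whether this factor can be removed for typical supports.

\end{document}
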